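# NO EFFICIENT ALGORITHM IMPROVES ON THE NUCLEAR NORM HEURISTIC UNDER THE SPHERICAL SECTION PROPERTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the nullspace of a measurement operator has the $\Delta$-spherical section property, the measurements determine every matrix of rank $r<\Delta/2$, while the nuclear norm heuristic is guaranteed to find it for $r<\Delta/4$. We ask whether another efficient algorithm can make better use of the same assumption. We show that none can, unless $k$-Clique has a randomized fixed-parameter algorithm. For every fixed $r$, including $r=1$, and every $\Delta<4r$, no polynomial-time algorithm improves by a constant factor on the error of the zero matrix. For $\Delta>4r$ and approximately low-rank matrices, we find the best Frobenius error constant attainable in polynomial time. It is exactly $2/(\sqrt\Delta-2\sqrt r)$, the constant of the heuristic. The proof rests on a dimension-free way of amplifying the spherical section property, which also shows that the property is NP-hard to test within any constant factor.

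***Index Terms*—** Matrix rank minimization, spherical section property, computational complexity

## 1. INTRODUCTION

Suppose an unknown matrix $X_0\in\mathbf R^{m\times m}$ is observed through a linear operator $\mathcal A:\mathbf R^{m\times m}\to\mathbf R^p$. If $X_0$ has low rank, one may try to reconstruct it by solving

$$\text{minimize }\ \operatorname{rank}(X)\quad\text{subject to }\ \mathcal A(X)=\mathcal A(X_0),\tag{1}$$

or the convex relaxation known as the nuclear norm heuristic [2],

$$\text{minimize }\ \|X\|_*\quad\text{subject to }\ \mathcal A(X)=\mathcal A(X_0).\tag{2}$$

Following work of Zhang on vectors [3], Dvijotham and Fazel [1] analyzed both problems through one parameter of the nullspace, its spherical section constant $\Delta$. They showed that a matrix of rank $r$ is the only solution of (1) if $r<\Delta/2$, and of (2) if $r<\Delta/6$. Oymak et al. [4] improved the second condition to $r<\Delta/4$. Nonconvex surrogates such as the smoothed rank function [5] reach $\Delta/2$, but their analysis assumes that a global optimum has been found.

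This raises a question that, to our knowledge, has not been studied. Is the range $\Delta/4<r<\Delta/2$ lost by this particular relaxation, or by every efficient method? For sparse vectors and fixed $r$ the relaxation is at fault, since all supports can be searched in polynomial time.

Known lower bounds do not settle the matrix case. Zhang, Wainwright and Jordan [6] show that polynomial-time sparse estimators cannot avoid a dependence on the restricted eigenvalue, but they do not locate a sharp threshold. Harrow and Montanaro [7] prove hardness of detecting a rank-one matrix in a subspace, and Guruswami, Ren and Tang [8] obtain large rank gaps over finite fields. In these two results the gap concerns instances without a solution. Here the instances that have a solution must also have a good nullspace.

The closest construction is that of Kudria and Luo [9]. For unique lattice problems, they use symmetric tensors whose slices lie in a prescribed space of matrices, and they bound the ranks of their flattenings. We use the same kind of tensors. A rank bound is not enough for us, since a matrix of large rank can have $\|Z\|_*/\|Z\|_F$ close to 1. Our main technical step is a lower bound on this ratio that does not depend on the dimension.

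Section 2 shows that both the threshold and the error constants of the heuristic are optimal in polynomial time. Section 3 constructs the required nullspaces. It also shows that testing the spherical section property, an issue raised in [1], is NP-hard within any constant factor.

An *efficient* algorithm is a randomized polynomial-time algorithm with rational input and output. It must succeed with probability at least $2/3$ on inputs that satisfy the stated assumptions. The recovery lower bounds use the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$, which follows from the randomized exponential time hypothesis [11].

**Hypothesis (H)** No randomized algorithm decides whether an $n$-vertex graph has a $k$-clique in time $f(k)n^{O(1)}$ with $f$ computable.

We write $\|\cdot\|$ for the Euclidean or operator norm, $X^r$ for a best rank-$r$ approximation of $X$, and $\tau_r(X)=\|X-X^r\|_*$.

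**Definition** [1] A space of matrices has the *$\Delta$-spherical section property* if each of its elements satisfies $\|Z\|_*\ge\sqrt\Delta\,\|Z\|_F$.

## 2. LIMITS OF RECOVERY UNDER THE SPHERICAL SECTION ASSUMPTION

We first recall what the heuristic achieves. For $\Delta>4r$, put

$$c_F=\frac{2}{\sqrt\Delta-2\sqrt r},\qquad c_*=\frac{2\sqrt\Delta}{\sqrt\Delta-2\sqrt r}.$$

**Proposition 2.1** (essentially [4]) *Let $\mathrm{Null}(\mathcal A)$ have the $\Delta$-spherical section property with $\Delta>4r$. If $\hat X$ is feasible for (2) and within $2\epsilon$ of the optimal value, then*

$$\|\hat X-X_0\|_F\le c_F(\tau_r(X_0)+\epsilon),\qquad \|\hat X-X_0\|_*\le c_*(\tau_r(X_0)+\epsilon).$$

**Proof** Let $Z=\hat X-X_0$. Mirsky's inequality gives

$$\|\hat X\|_*\ge\sum_i|\sigma_i(X_0)-\sigma_i(Z)|\ge\|X_0\|_*-2\tau_r(X_0)+\|Z\|_*-2\|Z^r\|_*.$$

Hence $\|Z\|_*\le2\sqrt r\|Z\|_F+2(\tau_r(X_0)+\epsilon)$. Now use $\|Z\|_*\ge\sqrt\Delta\|Z\|_F$. ∎

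The ellipsoid method [12] finds such an $\hat X$ in time polynomial in the input length and $\log(1/\epsilon)$.

With unlimited time one can do strictly better, by minimizing $\tau_r$ over the feasible set. The error $Z$ is then within $2\tau_r(X_0)$, in nuclear norm, of a matrix of rank at most $2r$. Thus $\|Z\|_*\le\sqrt{2r}\|Z\|_F+2\tau_r(X_0)$, which replaces $2\sqrt r$ by $\sqrt{2r}$ in both constants. The limits proved below are therefore computational.

We say that a subspace $U\subset\mathbf R^{m\times m}$ *$K$-isolates* a unit vector $\xi$ if $\xi\xi^T\in U$ and

$$\|Z\|_*\ge K\|Z\|_F\quad\text{for all }Z\in U\text{ with }\xi^TZ\xi=0.$$

The following theorem is proved in Section 3.

**Theorem 2.2** *For every integer $K\ge1$ there are an integer $t$ and a deterministic algorithm with the following property. Given a $k$-partite graph on $n$ vertices, it produces in time $m^{O(1)}$ integer equations for a subspace $U\subset\mathbf R^{m\times m}$, where $m\le(2^{k+2}n^2)^t$. If the graph has exactly one $k$-clique, then $U$ $K$-isolates the normalized indicator vector $\xi$ of a set from which the clique can be read off.*

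**Lemma 2.3** *(a) If $U$ $K$-isolates $\xi$, then $\{Z\in U:\operatorname{tr}Z=0\}$ has the spherical section property with constant $\Delta_K=(1/4+4/K^2)^{-1}$.*

*(b) Assume (H), and fix $0<\eta\le1$ and an integer $K\ge12/\eta$. No efficient algorithm, given the subspace that Theorem 2.2 produces from a graph with exactly one $k$-clique, can output a list containing a matrix $Y\ne0$ with $\xi^TY\xi\ge\eta\|Y\|_F$.*

**Proof** Write $Z\in U$ as $\alpha\xi\xi^T+Z'$, where $\alpha=\xi^TZ\xi$. Since $\|Z'\|_*\le2\|Z\|_*$, we have

$$\|Z\|_F^2=\alpha^2+\|Z'\|_F^2,\qquad\|Z'\|_F\le2\|Z\|_*/K.\tag{3}$$

(a) If $\operatorname{tr}Z=0$, then

$$|\xi^TZ\xi|=|\langle Z,\xi\xi^T-I/2\rangle|\le\|Z\|_*/2.\tag{4}$$

Combining (3) and (4) proves the claim.

(b) We first show that such a $Y$ reveals the clique. If $Z\in U$ and $\langle Y,Z\rangle=0$, then $\eta|\alpha|\le\|Z'\|_F$. By (3),

$$\|Z\|_F\le\frac{4}{\eta K}\|Z\|_*\le\frac13\|Z\|_*.$$

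The system $X\in U$, $\langle Y,X\rangle=1$ therefore has a nullspace with the 9-spherical section property. It has the rank-one solution $\xi\xi^T/(\xi^TY\xi)$, whose nonzero entries are at least $1/(m\|Y\|_F)$. Proposition 2.1 recovers the support of this solution in polynomial time. Trying each matrix on the list, we find a unique $k$-clique in time $2^{O(k)}n^{O(1)}$.

We remove the uniqueness assumption by random isolation, in the spirit of [13]. Given any graph on $n$ vertices, take $k$ copies of its vertex set. Join two vertices in different copies when the originals are adjacent. Let $\ell=\lceil\log_2n\rceil+1$. For each part in turn, choose $j$ uniformly from $\{0,\dots,\ell-1\}$ and keep each vertex of the part with probability $2^{-j}$.

Suppose $q\ge1$ vertices of the current part lie in cliques that have survived so far. With probability $1/\ell$ we have $q\le2^j<2q$. In that case exactly one of the $q$ vertices is kept with probability at least $1/(2e)$. So if there is a clique, exactly one survives with probability at least $(6\ell)^{-k}$.

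Repeat the procedure $O((6\ell)^k)$ times, imposing the time bound and checking every output. Since $\ell^k\le k!\,e^\ell=O(k!\,n^2)$, this contradicts (H). ∎

**Theorem 2.4** *Assume (H). Fix $r\ge1$, $\Delta<4r$ and $0<\theta<1$. No efficient algorithm, given $\mathcal A$ and $\mathcal A(X_0)$, finds an $\hat X$ with*

$$\|\hat X-X_0\|_F\le\theta\|X_0\|_F$$

*whenever $\mathrm{Null}(\mathcal A)$ has the $\Delta$-spherical section property and $X_0$ has rank $r$. This holds even if $X_0$ is known to be an orthogonal projection.*

**Proof** Put $\eta=(1-\theta)/3$, and choose $K\ge12/\eta$ so large that $r\Delta_K\ge\Delta$. With $U$ and $\xi$ as in Theorem 2.2, take linear equations whose solution set is

$$\{Y\otimes I_r:\ Y\in U,\ \operatorname{tr}Y=1\}.$$

They can be written down without knowing $\xi$, and $X_0=\xi\xi^T\otimes I_r$ satisfies them. Both norms are multiplicative under Kronecker products. By Lemma 2.3(a), the nullspace therefore has the $r\Delta_K$-spherical section property.

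If $\|\hat X-X_0\|_F\le\theta\sqrt r$, then one of the $r$ diagonal blocks $Y$ of $\hat X$ satisfies $\|Y-\xi\xi^T\|_F\le\theta$. Then $\xi^TY\xi\ge1-\theta$ and $\|Y\|_F\le2$, which contradicts Lemma 2.3(b). ∎

The next theorem concerns approximately low-rank matrices, in the range where the heuristic works. As in Proposition 2.1, the algorithm also receives a tolerance $\epsilon>0$.

**Theorem 2.5** *Assume (H). Fix $r\ge1$ and $\Delta>4r$. No efficient algorithm achieves either of the following for all $X_0$ and all $\mathcal A$ whose nullspace has the $\Delta$-spherical section property:*

*(a) $\|\hat X-X_0\|_F\le c(\tau_r(X_0)+\epsilon)$, with a constant $c<c_F$;*

*(b) $\mathcal A(\hat X)=\mathcal A(X_0)$ and $\|\hat X-X_0\|_*\le c(\tau_r(X_0)+\epsilon)$, with a constant $c<c_*$.*

**Proof** Let $w_0=\sqrt{r\Delta}/2-r>0$. Then

$$4(r+w_0)^2/r=\Delta,\qquad c_Fw_0=\sqrt r,\qquad c_*w_0=2(r+w_0).$$

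We can therefore fix rational numbers $w>w_0$, $\epsilon>0$ and $0<\theta<1$ such that $c(w+\epsilon)\le\theta\sqrt r$ in case (a), and $c(w+\epsilon)\le2\theta(r+w)$ in case (b). Put $\eta=(1-\theta)/3$.

For an integer $L\ge w$, let $D$ be the diagonal matrix with $r$ entries equal to 1 and $L$ entries equal to $w/L$. Use the feasible set $\{Y\otimes D:Y\in U,\ \operatorname{tr}Y=1\}$. It contains $X_0=\xi\xi^T\otimes D$, and $\tau_r(X_0)=w$. Its nullspace has the spherical section property with constant

$$\Delta_K\frac{(r+w)^2}{r+w^2/L}.$$

Since $w>w_0$, this exceeds $\Delta$ for suitable constants $L$ and $K\ge12/\eta$.

In case (a) we get $\|\hat X-X_0\|_F\le\theta\sqrt r$. We conclude as in Theorem 2.4, using the $r$ blocks that correspond to the unit entries of $D$.

In case (b) the output is $Y\otimes D$, where $\operatorname{tr}Y=1$ and $\|Y-\xi\xi^T\|_*\le2\theta$. Applying (4) to $Y-\xi\xi^T$ gives $\xi^TY\xi\ge1-\theta$. Also $\|Y\|_F\le3$. This contradicts Lemma 2.3(b). ∎

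## 3. CONSTRUCTION AND ANALYSIS OF THE NULLSPACE

The construction has two stages. We first build a space that comes close to rank-one matrices in only one direction. We then pass to symmetric tensors, where all other directions have a large ratio of nuclear to Frobenius norm.

Let $V$ be a space of real symmetric $N\times N$ matrices, and let $V_{\mathbf C}=V+iV$. Let $h$ be a real unit vector with $hh^T\in V$, and put $P=I-hh^T$. We call $(V,h)$ *$C$-rigid* if

$$\|x\|\,\|Py\|\le C\,\|M-xy^T\|_*\qquad\text{for all }M\in V_{\mathbf C},\ x,y\in\mathbf C^N.\tag{5}$$

We encode a clique by all linear combinations of its vertex labels, as in Lin's reduction [10]. Identify the vertices of a $k$-partite graph with distinct elements of a field $F$ of characteristic 2, where $|F|<2n$, and put $\phi(v)=(v,v^3)$. For $u\ne v$, the sum $\phi(u)+\phi(v)$ determines $u+v$ and $uv$, and hence $\{u,v\}$.

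Let $\Gamma=\mathbf F_2^k\times F^2$ and $N=|\Gamma|$. The following elements of $\Gamma$ are called *forbidden*:

- $(0,b)$ with $b\ne0$;
- $(e_i,b)$, unless $b=\phi(v)$ for a vertex $v$ in part $i$;
- $(e_i+e_j,b)$ with $i\ne j$, unless $b=\phi(u)+\phi(v)$ for an edge $uv$.

A subgroup of $\Gamma$ projects onto $\mathbf F_2^k$ and avoids the forbidden elements exactly when it is generated by $(e_i,\phi(v_i))$, $1\le i\le k$, for a clique $v_1,\dots,v_k$ with $v_i$ in part $i$.

Let $T_\gamma$ be the permutation matrix of translation by $\gamma$. For a character $\chi$ of $\mathbf F_2^k$, let $\Lambda_\chi$ be the diagonal matrix with entry $\chi(a)$ at $(a,b)$. Define $V$ as the space of real symmetric matrices satisfying

$$M(\gamma,\gamma')=M(\gamma,\gamma+\gamma')\quad\text{for all }\gamma,\gamma'\in\Gamma,\tag{6}$$

$$\operatorname{tr}(T_\gamma M)=0\ \text{ for forbidden }\gamma,\qquad\operatorname{tr}(\Lambda_\chi M)=0\ \text{ for }\chi\ne1.\tag{7}$$

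**Lemma 3.1** *Suppose the graph has exactly one $k$-clique. Let $H$ be its subgroup, and let $h=\mathbf 1_H/\sqrt{|H|}$. Then $(V,h)$ is $1000$-rigid.*

**Proof** Substitution shows that $hh^T\in V$. By homogeneity, take $x,y$ to be unit vectors. It suffices to show that $\|M-xy^T\|_*\le\delta$, with $0<\delta\le10^{-3}$, implies $\|Py\|\le170\delta$.

Since $M=M^T$, we have $\|xy^T-yx^T\|_F\le2\delta$. Multiplying on the left by $x^*$ gives $\|y-\omega x\|\le2\delta$, where $\omega=x^*y$. In particular $1-2\delta\le|\omega|\le1$. After replacing $M$ by $M/\omega$,

$$\|M-xx^T\|_*\le4\delta.\tag{8}$$

We next show that $x$ is close to a multiple of the indicator of a subgroup. This step is a relative of Fournier's theorem on near equality in Young's inequality [14]. Put $d(\gamma)=\|x-T_\gamma x\|$, which is subadditive. By (6) and (8),

$$\sum_\gamma|x(\gamma)|^2d(\gamma)^2\le(8\delta)^2.\tag{9}$$

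Let $B=\{\gamma:d(\gamma)\le80\delta\}$. The part of $x$ outside $B$ has norm at most $1/10$. So if $B$ and $B+\gamma$ are disjoint, then $|x^*T_\gamma x|\le1/5$ and $d(\gamma)>1$. Consequently $d(\gamma)\le1$ implies $\gamma\in B+B$, and hence $d(\gamma)\le160\delta$. Since $320\delta\le1$, the set $H'=\{\gamma:d(\gamma)\le1\}$ is a subgroup.

By (9), restricting $x$ to $H'$ moves it by at most $8\delta$. Averaging $x$ over the translations in $H'$ moves it by at most $160\delta$. Doing both gives a vector $\beta h'$, where $h'=\mathbf 1_{H'}/\sqrt{|H'|}$ and $|\beta|\le1$, with $\|x-\beta h'\|\le168\delta$. Therefore

$$\|M-\beta^2h'h'^T\|_*\le340\delta<|\beta|^2.\tag{10}$$

Suppose that $H'$ contains a forbidden element, or does not project onto $\mathbf F_2^k$. Then one of the orthogonal matrices $Y$ appearing in (7) fixes $h'$. This gives $|\operatorname{tr}Y(M-\beta^2h'h'^T)|=|\beta|^2$, contrary to (10). Hence $H'=H$, and $\|Py\|\le\|Px\|+2\delta\le170\delta$. ∎

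Now let $(V,h)$ be any $C$-rigid pair. Let $V_t$ be the space of real symmetric tensors of order $2t$ whose *slices* all lie in $V$. A slice is the matrix obtained by fixing all but two indices. By multilinearity, contracting all but two positions with arbitrary complex vectors gives a matrix in $V_{\mathbf C}$.

We view a tensor of order $2t$ as an $N^t\times N^t$ matrix, and its nuclear norm always refers to this matrix. With $\xi=h^{\otimes t}$ we have $\xi\xi^T\in V_t$. For a unit vector $x\in\mathbf C^N$ and $s\le t$, write

$$Z[x^s]=\big((x^*)^{\otimes s}\otimes I\big)Z.$$

We will use an inequality of Bhatia and Kittaneh [15]. If the $Z_{ij}$ are the blocks of $Z$ with respect to orthogonal decompositions on both sides, then

$$\sum_{i,j}\|Z_{ij}\|_*^2\le\|Z\|_*^2.\tag{11}$$

This holds because the square root of the left side is a norm that agrees with $\|\cdot\|_*$ on rank-one matrices.

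**Lemma 3.2** *Let $s\ge4$ be a perfect square dividing $t$. If $Z\in V_t$ and $\xi^TZ\xi=0$, then for every unit $x\in\mathbf C^N$,*

$$\|Z[x^s]\|_F^2\le5C^2s^{-1/2}\|Z\|_*^2.$$

**Proof** Assume $\|Z\|_*=1$, and put $\zeta=s^{-1/2}$. Use a real orthonormal basis whose vector number 0 is $h$. The *support* of a multi-index is the set of positions where it is nonzero. Let $\Pi$ project onto the multi-indices whose support has size less than $\zeta t$. We bound $Z[x^s](I-\Pi)$ and $Z[x^s]\Pi$ separately.

*Large supports.* Let $Q=I-xx^*$. For $1\le i\le s$, form $Z^{(i)}$ by applying $Q$ at row position $i$ and contracting the rest of the first $s$ row positions with $x^*$. These matrices are compressions of $Z$ to mutually orthogonal subspaces. By symmetry they have equal nuclear norms, so (11) gives $\|Z^{(s)}\|_*^2\le1/s$.

Fix a column position $j$, and let $P_j$ denote $P$ acting at that position. Cut $Z[x^{s-1}]$ into $N\times N$ blocks $M$ by fixing all indices except row position $s$ and column position $j$. Each block lies in $V_{\mathbf C}$. Taking $y^T=x^*M$ in (5) gives $\|x^*MP\|\le C\|QM\|_*$. The matrices $QM$ are the blocks of $Z^{(s)}$. Summing squares and using (11), we get

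$$\|Z[x^s]P_j\|_F^2\le C^2/s.\tag{12}$$

Since $I-\Pi\preceq(\zeta t)^{-1}\sum_jP_j$, it follows that $\|Z[x^s](I-\Pi)\|_F^2\le\zeta C^2$.

*Small supports.* We first claim that every $M\in V$ satisfies

$$\|h^TMP\|\le C\|PMP\|_*.\tag{13}$$

Let $y=PMh$ and $u>0$. The matrix $hh^T+u(M-(h^TMh)hh^T)$ lies in $V$. It differs from $(h+uy)(h+uy)^T$ by $uPMP-u^2yy^T$. Apply (5), divide by $u$ and let $u\to0$ to obtain (13).

For $A\subset\{1,\dots,t\}$, let $Z_A$ consist of the rows of $Z$ whose multi-index has support $A$. By symmetry, $\nu_a=\|Z_A\|_*$ depends only on $a=|A|$. By (11), $\sum_a\binom ta\nu_a^2\le1$.

Fix $i\notin A$. Group the rows of $Z_{A\cup\{i\}}$ according to their indices outside position $i$. These groups correspond one-to-one to the rows of $Z_A$. Group the nonzero column multi-indices according to their first nonzero position $j$ and their indices after $j$.

A row group and a column group together specify a slice $M\in V$, with free positions $i$ and $j$. The corresponding block of $Z_{A\cup\{i\}}$ is $PMP$, and the corresponding part of $Z_A$ is $h^TMP$. Thus (13) and (11) give

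$$\|Z_A(I-\xi\xi^T)\|_F\le C\nu_{a+1}.$$

For $a<\zeta t$ we have $\binom ta=\frac{a+1}{t-a}\binom t{a+1}\le2\zeta\binom t{a+1}$. Summing over $A$ gives

$$\|\Pi Z(I-\xi\xi^T)\|_F^2\le2\zeta C^2.$$

Because $\xi^TZ\xi=0$, this matrix contains the entire row $\xi^TZ$. By symmetry, the missing column $Z\xi$ has the same norm as that row. Hence

$$\|Z[x^s]\Pi\|_F^2\le\|Z\Pi\|_F^2=\|\Pi Z\|_F^2\le4\zeta C^2.$$

Adding the two bounds proves the lemma. ∎

The next lemma gives an inequality in the opposite direction and does not involve $V$. Its proof adapts the localization and coherent-state techniques used for quantum de Finetti theorems; see [16], and [17] for recent results of that kind.

**Lemma 3.3** *Let $K\ge1$ and $s\ge2$ be integers, and let $t=10s^3K^2$. Let $Z$ be a real symmetric tensor of order $2t$ with $\|Z\|_F=1$ and $\|Z\|_*\le K$. Then some unit $x\in\mathbf C^N$ satisfies*

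$$\|Z[x^s]\|_F^2\ge\frac1{32K^4}.$$

**Proof** Put $T=2t$. Let $Z_{(j)}$ be the $N^j\times N^{T-j}$ flattening of $Z$. Set $\rho_j=Z_{(j)}Z_{(j)}^T$ and $S_j=-\operatorname{tr}\rho_j\log\rho_j$.

*A large eigenvalue.* The strong subadditivity of von Neumann entropy [18] states that $S(ABC)+S(B)\le S(AB)+S(BC)$. By the symmetry of $Z$, it gives $S_{j+1}+S_{j-1}\le2S_j$. Also $S_j=S_{T-j}$, so $S_s\le S_t$. If the $\sigma_i$ are the nonzero singular values of $Z_{(t)}$, Jensen's inequality gives

$$S_t=2\sum_i\sigma_i^2\log(1/\sigma_i)\le2\log\sum_i\sigma_i\le2\log K.$$

Hence $\rho=\rho_s$ has an eigenvalue at least $e^{-S_s}\ge K^{-2}$. Let $a$ be a real unit eigenvector for it. It lies in the range of $\rho$, so it is a symmetric tensor of order $s$.

*Reduction to bounded dimension.* Put $q=8s^2K^2$. Let $b$ be a real tensor of order $s$ with $\|b\|\le1$. Suppose that its flattening $B$ of one position against the others satisfies $\|B\|^2\le1/q$. We claim that

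$$b^T\rho\,b\le2/q.\tag{14}$$

Among the $T$ positions, choose one position and $q$ disjoint groups of $s-1$ further positions. Let $W_l$ map tensors of order $T-s$ to tensors of order $T$ by inserting $b$, with its distinguished position at the chosen position and its other positions in group $l$.

By symmetry, $\|W_l^TZ\|_F^2=b^T\rho\,b$ for each $l$. We have $\|W_l^TW_l\|\le1$. For $l\ne l'$, the map $W_l^TW_{l'}$ is $B^TB\otimes I$ up to a reordering of positions, so its norm is at most $1/q$. The block matrix $[W_l^TW_{l'}]$ thus has norm at most 2, and so does $\sum_lW_lW_l^T$. This proves (14).

Let $E$ be the span of the left singular vectors of the $N\times N^{s-1}$ flattening of $a$ whose singular values exceed $q^{-1/2}$. Then $d=\dim E\le q$. Let $R$ be the orthogonal projection onto $E$. We have

$$a-R^{\otimes s}a=\sum_{i=1}^s\big(R^{\otimes(i-1)}\otimes(I-R)\otimes I^{\otimes(s-i)}\big)a.$$

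The bound (14) applies to the $i$th term, with $i$ as the distinguished position. Therefore

$$\|\rho^{1/2}R^{\otimes s}a\|\ge\frac1K-s\sqrt{\frac2q}=\frac1{2K}.$$

So $R^{\otimes s}\rho R^{\otimes s}$ has an eigenvalue $\lambda\ge1/(4K^2)$. It has a corresponding real symmetric unit eigenvector $c\in E^{\otimes s}$.

*A product vector.* For a real tensor $f$ of order $j$, write $f(z)=f^Tz^{\otimes j}$. Let $\beta$ be the maximum of $|c(x)|$ over unit vectors $x\in E+iE$. Let $g$ be a standard complex Gaussian vector in $\mathbf C^N$. If $f,f'$ are real tensors of order $j$ and $f$ is symmetric, Wick's formula gives

$$\mathbf E\,\overline{f(g)}f'(g)=j!\,\langle f,f'\rangle.$$

The tensor $c'=Z_{(s)}^Tc/\sqrt\lambda$ is symmetric and has norm 1, and $\langle Z,c\otimes c'\rangle=\sqrt\lambda$. Since $|c(g)|\le\beta\|Rg\|^s$, the Cauchy–Schwarz inequality gives

$$(T!)^2\lambda=\big|\mathbf E\,\overline{Z(g)}c(g)c'(g)\big|^2\le(T-s)!\;\beta^2\;\mathbf E\,|Z(g)|^2\|Rg\|^{2s}.\tag{15}$$

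Split $Z(g)$ into parts that are homogeneous of degree $j\le T$ in $Rg$. Multiplying $Rg$ by a phase shows that these parts are orthogonal, both with and without the weight $\|Rg\|^{2s}$. The variable $\|Rg\|^2$ has the gamma distribution with parameter $d$. It is independent of the direction of $Rg$ and of $(I-R)g$. The weight therefore multiplies the second moment of part $j$ by

$$(d+j)(d+j+1)\cdots(d+j+s-1)\le(T+d+s)^s.$$

So the last expectation in (15) is at most $T!\,(T+d+s)^s$. Using $d+2s\le10s^2K^2$, we obtain

$$\beta^2\ge\lambda\Big(\frac{T-s}{T+d+s}\Big)^s\ge\lambda\Big(1-\frac{s(d+2s)}T\Big)\ge\frac\lambda2.$$

If $x\in E+iE$ attains $\beta$, then

$$\|Z[x^s]\|_F^2=(x^{\otimes s})^*R^{\otimes s}\rho R^{\otimes s}x^{\otimes s}\ge\lambda\beta^2\ge\frac1{32K^4}.\qquad∎$$

### 3.1. Isolation and testing results

**Theorem 3.4** *Let $C,K\ge1$ be integers, and put $s=(200C^2K^6)^2$ and $t=10s^3K^2$. If $(V,h)$ is $C$-rigid, in any dimension, then $V_t$ $K$-isolates $h^{\otimes t}$.*

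**Proof** Otherwise some $Z\in V_t$ has $\xi^TZ\xi=0$, $\|Z\|_F=1$ and $\|Z\|_*<K$. Lemmas 3.2 and 3.3 then give

$$\frac1{32K^4}\le\frac{5C^2K^2}{\sqrt s}=\frac1{40K^4},$$

which is false. ∎

**Proof of Theorem 2.2** Take $V$ as in (6) and (7), and let $U=V_t$, with $t$ as in Theorem 3.4 for $C=1000$. Here $m=N^t\le(2^{k+2}n^2)^t$. The symmetry and slice conditions can be written as $m^{O(1)}$ integer equations. If the clique is unique, Lemma 3.1 and Theorem 3.4 show that $U$ $K$-isolates the normalized indicator of $H^t$. The elements $(e_i,\phi(v_i))$ of $H$ give the clique. ∎

Computing nullspace constants exactly is known to be NP-hard [19]. The same amplification gives an arbitrarily large constant gap for the spherical section property, without using (H).

**Theorem 3.5** *For every fixed $\Delta>1$, it is NP-hard to distinguish operators whose nullspace contains a rank-one matrix from operators whose nullspace has the $\Delta$-spherical section property.*

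**Proof** We use the hardness of 2-2 set splitting, in the form used in [20]. There are constants $b$ and $\epsilon>0$ for which the following is NP-hard. We are given the incidence matrix $B$ of a family of 4-element sets on $N$ points, with each point in at least one and at most $b$ sets. We must decide whether $B\sigma=0$ for some $\sigma\in\{\pm1\}^N$, or whether for every such $\sigma$ at least an $\epsilon$ fraction of the entries of $B\sigma$ are nonzero. Note that $\|B\|\le2\sqrt b$, and that $\|B\sigma\|^2\ge\epsilon N$ in the second case.

Let $V$ consist of the symmetric matrices $M$ with constant diagonal and $BM=0$. In the first case, $V_t$ contains the rank-one matrix $\sigma^{\otimes2t}$.

In the second case, suppose $\|M-xy^T\|_*\le\delta\le10^{-3}$ for some $M\in V_{\mathbf C}$ and unit vectors $x,y$. As in Lemma 3.1, we may assume (8). It implies $\|Bx\|\le4\delta\|B\|$. It also implies $\sum_i|x_i^2-\mu^2|\le4\delta$, where $\mu^2$ is the diagonal entry of $M$. Choose signs with $|x_i-\mu\sigma_i|\le|x_i+\mu\sigma_i|$. Then $\|x-\mu\sigma\|\le2\sqrt\delta$, and so

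$$\sqrt\epsilon\,(1-2\sqrt\delta)\le|\mu|\,\|B\sigma\|\le2\sqrt b\,(4\delta+2\sqrt\delta).$$

Thus $\delta$ is bounded below by a positive constant. In other words, (5) holds with $P=I$ and a constant $C$.

The proof of (12) uses only (5). It now gives $\|Z[x^s]\|_F^2\le C^2\|Z\|_*^2/s$ for every $Z\in V_t$. Take an integer $K\ge\sqrt\Delta$, and take $s,t$ as in Theorem 3.4. Lemma 3.3 shows that $\|Z\|_*\ge K\|Z\|_F$ on $V_t$. An operator with nullspace $V_t$ completes the reduction. ∎

## 4. CONCLUSIONS AND FUTURE WORK

Under the spherical section property, a matrix of rank $r$ is identifiable once $\Delta>2r$. Assuming (H), the threshold for efficient recovery is $\Delta=4r$, for every fixed $r$. Above this threshold the nuclear norm heuristic has the best Frobenius error constant of all efficient algorithms. It also has the best nuclear norm error constant among those whose output agrees with the measurements. Any polynomial-time method that improves on these guarantees must therefore assume more about the operator or the matrix.

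Two questions remain. Our recovery lower bounds use (H), and we do not know whether they follow from $\mathrm{NP}\not\subset\mathrm{BPP}$. By Theorem 3.4 and the arguments of Section 2, it would suffice to encode unique satisfying assignments by rigid pairs of polynomial size with $C$ constant. We also do not treat ranks proportional to the dimension. In that regime the guarantee for the heuristic improves with $r/m$, as observed in [1], and the computational threshold is open.
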